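# Hiding What You Cannot See: A Sharp Threshold for Perfectly Private Advertising Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertising ecosystem can protect a sensitive attribute in two places. Targeting can receive it through a noisy lens, which protects individuals from the ad network. Metrics can conceal how common it is, which protects the audience from the advertiser. We ask whether these protections are compatible, since the first obscures the very quantity that the second must correct for.

The answer has a phase transition. Suppose the lens is $\varepsilon$-randomized response and the report must have exactly the same distribution for every prevalence between $a$ and $1-a$. We find an explicit threshold $\varepsilon^*(a)$, equal to $\ln(1+1/a)$ whenever $a\le 0.309$. Above it, a report on $n$ users can reveal each group's conversion rates with the optimal error $O(n^{-1/2})$. Below it, the report cannot distinguish an ad that converts everyone from one that converts nobody. If leakage $\delta>0$ is tolerated, then below the threshold error $\alpha$ requires a campaign of size $\Theta\big((\alpha^{-2}+\log(1/\delta))/\varepsilon^2\big)$.

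## 1 Introduction

Advertising reports describe audiences as well as advertisements. If people with a medical condition respond to an ad more often than others do, its conversion count tells the advertiser how common that condition is among the people it reached. Noise calibrated to one person's contribution does little to prevent this.

Hogan, Chator, Kaptchuk, Varia and Devadas [6] formalize this problem in a model of the whole advertising pipeline. They argue that a useful ecosystem must violate *attribute privacy* [21] for some attribute. Their proposed remedy is to make metrics *targeting-aware*, so that it can protect the attributes that people consider sensitive. They leave the design of such a protocol open.

**Two protections, one attribute.** Their model also contains a filter, or *lens*, $\rho$, which limits what targeting learns about a user. A sensitive attribute is exactly what a good lens should obscure. But a metrics protocol that gets its knowledge from targeting then sees only the obscured version. It must cancel the influence of an attribute that it cannot observe for any user.

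We therefore ask: *how much can the lens hide from the ad network before metrics loses the ability to hide the audience from the advertiser?*

One might expect any noise in the lens to leave some trace of the prevalence in the report. One might also expect a large enough campaign to overcome any noise. Both expectations turn out to be wrong.

### 1.1 Our Contributions

- **Useful metrics with zero leakage.** When $\varepsilon>\varepsilon^*(a)$, we construct a report whose distribution is identical at every protected prevalence. It estimates the outcome distribution of both groups at the optimal rate, however strongly outcomes depend on the attribute.

- **A matching impossibility result.** When $\varepsilon<\varepsilon^*(a)$, every such report is useless up to an exponentially small error. This holds for every $\varepsilon$-locally private lens. Strengthening individual privacy past a specific point thus makes perfect audience privacy unattainable.

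- **The optimal campaign size for small leakage.** Below the threshold, we determine the sample complexity up to constants, jointly in the accuracy, the leakage and the lens parameter.

## 2 Background on Audience Privacy

### 2.1 The Advertising Pipeline

In the model of [6], a user's features pass through the lens $\rho$ to a targeting function $f_{\mathsf t}$, which selects an ad. An engagement function $f_{\mathsf e}$ decides from the user's true features whether a conversion follows. After attribution, a reporting function $f_{\mathsf r}$ produces the report that the advertiser sees. We give $f_{\mathsf r}$ access to the output of the lens and study the best possible choice of $f_{\mathsf r}$.

### 2.2 Related Work

Zhang, Ohrimenko and Cummings [21] introduced attribute privacy within the Pufferfish framework [9]. Their mechanisms, and those of Chen and Ohrimenko [2], add noise scaled to the influence of the secret on the query. With unrestricted correlations, that influence on a conversion count is of order $n$. A second defense rebalances the dataset by under-sampling, as evaluated by Suri et al. [19], but it needs the true attribute. Our construction emulates rebalancing from noisy labels.

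Noisy demographic labels have been used for fair learning [12] and in deployed fairness measurement [14], where the aim is to protect individuals. Li [10] studies inference about individuals from targeted campaigns. Rassouli, Rosas and Gündüz [17] study disclosure with exactly zero leakage about each sample. Removing a nuisance parameter exactly is also a classical theme in statistics [3].

Our proofs draw on three earlier ideas. Population recovery [4, 11, 15] studies bounded linear estimators through polynomials in the complex plane, and we take the Möbius substitution for bit-flip noise from De, O'Donnell and Servedio [4]. We analyze the resulting polynomials with the equilibrium measures of weighted approximation theory [18]. The goal of turning noisy samples into exact ones comes from Bernoulli factories [8, 13]. General factories read an unbounded stream of i.i.d. coins, whereas our audience has a fixed size and composition. Relatedly, Calmon et al. [1] construct estimators that are unbiased on a prescribed interval under Laplace noise.

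We are not aware of earlier work that identifies a threshold for attribute privacy behind a noisy lens, or that determines its sample complexity.

## 3 Defining Privacy for an Audience

Each of $n$ users has a sensitive bit $S_i$ and an outcome $Y_i$ in a set $\mathcal Y$ of size $h\ge2$. An outcome might record which ad was shown and whether it converted. Given $S$, the outcomes are independent with $Y_i\sim P_{S_i}$, where $P_0$ and $P_1$ are arbitrary and unknown. The secret is the count $|S|=\sum_iS_i$.

Write $\mathcal L_k(P_0,P_1)$ for the distribution of the report when $S$ is uniform subject to $|S|=k$. A useful report cannot hide every value of $k$, because $\mathcal L_0$ does not depend on $P_1$ and $\mathcal L_n$ does not depend on $P_0$. We therefore fix $a\in(0,\frac12)$, put $d=1-2a$, and protect the window
$$W=W(n,d)=\{k\in\mathbb Z:|k-n/2|\le dn/2\}=\mathbb Z\cap[an,(1-a)n].$$

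**Definition 3.1 (Audience Privacy).** A reporting function is *$\delta$-private* if
$$\mathrm{TV}\big(\mathcal L_k(P_0,P_1),\mathcal L_{k'}(P_0,P_1)\big)\le\delta$$
for all $P_0,P_1$ and all $k,k'\in W$. It is *perfectly private* if $\delta=0$.

This is $(0,\delta)$-dataset attribute privacy [21], with secrets $\{|S|=k\}$ for $k\in W$ and with no restriction on the distribution of a record.

## 4 Modeling Targeting-Aware Metrics

**The Lens $\rho$.** The lens applies randomized response [20]. Independently of everything else, it outputs $Z_i=S_i$ with probability $e^\varepsilon/(1+e^\varepsilon)$ and $Z_i=1-S_i$ otherwise. The parameter $\varepsilon>0$ is public. The lens of [6] is deterministic, but the coin can be treated as one more user feature.

**The Reporting Function $f_{\mathsf r}$.** We allow any randomized function of $(Z_i,Y_i)_{i\le n}$.

**The Targeting Function $f_{\mathsf t}$.** Our model makes $Y_i$ independent of $Z_i$ given $S_i$. It nevertheless covers targeting that uses $Z_i$. Suppose $f_{\mathsf t}$ shows ad $j$ with a probability $\pi_j(Z_i,X_i)\ge\pi_0>0$ known to metrics, where $X_i$ holds the other visible features. Metrics can keep the record with probability $\pi_0/\pi_j(Z_i,X_i)$ and blank it otherwise. Each ad is then shown and kept with probability exactly $\pi_0$, which restores the independence. For our lower bounds, $Y_i$ may contain $X_i$ and the user's response to every ad, so that $f_{\mathsf r}$ can simulate targeting itself.

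## 5 A Threshold Between Individual and Audience Privacy

### 5.1 Defining Utility

The overall conversion rate moves with the secret, so a private report cannot preserve it in general. We ask instead for the rates within each group. These let the advertiser run an A/B test for either group, or for any reference mixture of the two.

**Definition 5.1 (Metrics Accuracy).** A reporting function is *$\alpha$-accurate* if its report determines estimates $\hat P_0,\hat P_1$ such that, for all $P_0,P_1$ and $k\in W$,
$$\Pr\Big[\max_{s,y}|\hat P_s(y)-P_s(y)|\le\alpha\Big]\ge\tfrac23 .$$

### 5.2 Formal Statement

Define
$$\varepsilon^*(a)=\begin{cases}\ln(1+1/a)&\text{if }a\le(\sqrt5-1)/4,\\[2pt] 2\,\operatorname{arsinh}\sqrt{1-4a^2}&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Fix $a$, $h$ and $\varepsilon$. There are $c,C>0$ such that the following hold for all large $n$.*

1. *If $\varepsilon>\varepsilon^*(a)$, some reporting function is perfectly private and $(C/\sqrt n)$-accurate.*
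2. *If $\varepsilon<\varepsilon^*(a)$, every $\delta$-private reporting function satisfies*
$$\mathrm{TV}\big(\mathcal L_k(P,P),\mathcal L_k(P',P')\big)\le e^{-cn}+e^{Cn}\delta$$
*for all outcome distributions $P,P'$ and all $k\in W$.*

With $\delta=0$, part 2 rules out utility even for campaigns whose outcomes are unrelated to the sensitive attribute. It applies to every $\varepsilon$-locally private lens on the bit $S_i$, since each is a post-processing of randomized response [7].

| Protected prevalences | $\varepsilon^*(a)$ | Critical flip probability |
|---|---|---|
| 1% to 99% | 4.62 | 1.0% |
| 10% to 90% | 2.40 | 8.3% |
| 25% to 75% | 1.61 | 16.7% |
| 40% to 60% | 1.14 | 24.3% |

The proof rests on one quantity. Let $r=e^{-\varepsilon}$, $\kappa=r/(1-r)$ and $\sigma=\sqrt r/(1-r)$. The *reach* of the window is
$$R=R(\varepsilon,d)=\begin{cases}d/2+\kappa&\text{if }d\ge 2r/(1+r),\\ \sigma\sqrt{d(2-d)}&\text{otherwise.}\end{cases}$$
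It is continuous in $(\varepsilon,d)$ and strictly decreasing in $\varepsilon$. Substitution shows that $R=\frac12$ at $\varepsilon=\varepsilon^*(a)$. Informally, a bounded statistic whose mean is constant on $W$ has a nearly constant mean out to distance $Rn$ from $n/2$. The threshold is the point where this range arrives at $k=0$ and $k=n$.

**Definition 5.2 (Estimation Cost).** For $u:W(n,d)\to\mathbb C$, the *cost* $\|u\|_{n,d}$ is the least value of $\max_z|g(z)|$ over all $g:\{0,1\}^n\to\mathbb C$ with $\mathbb E[g(Z)\mid S]=u(|S|)$ whenever $|S|\in W(n,d)$.

We prove three lemmas.

**Lemma 1.** *For all $n$, all $d\in(0,1)$ and all real $\tau,\theta$,*
$$\big\|k\mapsto e^{(\tau+i\theta)(k-n/2)}\big\|_{n,d}\le\exp\big(n(R|\tau|+\sigma^2\theta^2/2)\big).$$

**Lemma 2.** *Suppose $R>\frac12$. There are $c,C>0$ such that the following holds for large $n$. If $|g|\le1$ and $u(k)=\mathbb E[g(Z)\mid |S|=k]$, then for every $k_0\in W$ and $k_1\in\{0,n\}$,*
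$$|u(k_1)-u(k_0)|\le e^{-cn}+e^{Cn}\max_{k\in W}|u(k)-u(k_0)|.$$

**Lemma 3.** *Let $v_1,\dots,v_N$ be real vectors with entries in $[-L,L]$. Suppose every coordinate of $\sum_iv_i$ is at least $\gamma N$, where $\gamma>0$. Then every coefficient of the polynomial $\prod_i(1+v_i\cdot z)$ of total degree at most $\gamma^2N/(32L^2)$ is positive.*

**Proof Sketch.** Full proofs appear in Appendices A–C.

For part 1, consider an ideal report that tabulates noisy outcomes for $m=\Theta(n)$ users from each group. Its distribution does not depend on $k$. We build an exactly unbiased estimator of this entire distribution from the observed data. The estimator is a signed measure, so we cannot yet sample from it. Lemma 3 makes its main term nonnegative on typical data. When $R<\frac12$, Lemma 1 lets us switch that term off on atypical data and remove all remaining bias, while creating only exponentially little negative mass. Adding a fixed uniform measure absorbs this mass.

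For part 2, we differentiate the distribution of the report with respect to the conversion rate of group 1, at a point where both groups behave alike. This derivative is zero at $k=0$, since the group is then empty. Perfect privacy makes it constant on $W$, so Lemma 2 makes it negligible on $W$. The same holds for group 0, and so the report ignores the conversion rate.

### 5.3 Sample Complexity

Let $SC(\varepsilon,\alpha,\delta)$ be the least $n_0\ge1$ such that a $\delta$-private, $\alpha$-accurate reporting function exists for every $n\ge n_0$.

**Theorem 2.** *Fix $a$, $h$ and $\varepsilon_1<\varepsilon^*(a)$. Uniformly over $\varepsilon\in(0,\varepsilon_1]$, $\alpha\in(0,\frac18]$ and $\delta\in(0,\frac12]$,*
$$SC(\varepsilon,\alpha,\delta)=\Theta\!\left(\frac{1}{\varepsilon^2\alpha^2}+\frac{\log(1/\delta)}{\varepsilon^2}\right).$$
*For fixed $\varepsilon>\varepsilon^*(a)$, we have $SC=\Theta(\alpha^{-2})$ uniformly over $\delta\in[0,\frac12]$.*

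The proof is in Appendix D. The first term is the familiar price of estimation from randomized responses, and it is owed even without audience privacy. The second term is the full additional price of hiding the audience.

## 6 Implications for Private Advertising

**A designated attribute can be protected.** Theorem 1 is compatible with [6], whose impossibility result concerns reports that preserve tests on raw counts. Reporting within-group rates avoids that obstacle. Outcomes can also be protected individually: applying randomized response with a fixed parameter to each $Y_i$ beforehand preserves audience privacy and changes the error by a constant factor.

**The lens and the report must be chosen together.** For small $\varepsilon$, halving $\varepsilon$ roughly quadruples the campaign size needed for a given leakage. On the other hand, leakage as low as $e^{-1/\alpha^2}$ costs only a constant factor more than accuracy alone.

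**Limits of the guarantee.** The threshold separates zero leakage from exponentially small leakage, so Theorem 2 is the more relevant statement for deployment. We have not optimized constants, we make no efficiency claim for the perfectly private construction, and we leave the case $\varepsilon=\varepsilon^*(a)$ open. The guarantee covers one report with no side channel. An advertiser who also learns the overall conversion rate, for example from its own sales, can combine it with the within-group rates to estimate $k$.

## 7 Conclusion

Metrics can conceal the prevalence of an attribute perfectly, and remain useful, without observing that attribute for any user. It can do so only if the lens reveals enough, and we have determined how much is enough. For more private lenses some leakage is unavoidable, and we have determined the campaign size needed to make it small.

## A Proof of Lemmas 1 and 2

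**Notation.** Logarithms are natural, and the constants $c,C>0$ may change from line to line. Put $L=1+2\kappa=\coth(\varepsilon/2)$. Define the debiasing weights $\omega_s(z)=1+\kappa$ if $z=s$ and $\omega_s(z)=-\kappa$ otherwise. They satisfy
$$\omega_0+\omega_1=1,\qquad|\omega_0|+|\omega_1|=L,\qquad\mathbb E[\omega_s(Z_i)\mid S]=\mathbf 1[S_i=s].$$
Also define
$$F(\theta)=\log\frac{|1-re^{i\theta}|}{1-r}=\tfrac12\log\big(1+4\sigma^2\sin^2(\theta/2)\big)\le\sigma^2\theta^2/2 .$$

**Facts.** The appendices use four standard results.

*Fact 1 (Hoeffding [5]).* Consider a sum of $N$ terms, each in an interval of length $L$, that are independent or sampled without replacement. It exceeds its mean by $xN$ or more with probability at most $e^{-2x^2N/L^2}$, and likewise for the lower tail. Its centered moment generating function at $s$ is at most $e^{Ns^2L^2/8}$.

*Fact 2 (Maximum principle [16]).* Let $K$ be the unit circle or a closed arc of it. Suppose a function is subharmonic on $\mathbb C\setminus(K\cup\{0\})$, is bounded above near $0$ and $\infty$, and has $\limsup\le0$ at every point of $K$. Then it is at most $0$.

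*Fact 3 (Two constants [16]).* Let $I\subset(0,1)$ be a closed interval of positive length. There is $\gamma>0$ with the following property. If a polynomial is bounded by $M$ on the disc of radius $4$ and by $M\eta$ on $I$, where $\eta\le1$, then it is bounded by $M\eta^\gamma$ at $0$ and $1$.

*Fact 4 (Markov's inequality).* A polynomial of degree at most $n$ that is bounded by $\delta$ on $[0,1]$ has derivative bounded by $2n^2\delta$ there.

**Overview.** Both lemmas concern polynomials whose size on the unit circle is measured against $e^{nF}$. We first find a measure whose logarithmic potential matches $F$ on its support.

**Claim A.** *There is a continuous even function $\psi$ on the circle, with $\int\psi=d$ and $0\le\psi\le\psi(0)=R/\pi$, whose potential*
$$V(w)=\int_{-\pi}^{\pi}\log\frac{|w-e^{i\varphi}|}{|1-e^{i\varphi}|}\,\psi(\varphi)\,d\varphi$$
*satisfies $0<V(e^{i\theta})\le F(\theta)$ for $0<|\theta|\le\pi$, and $V(e^{i\theta})=F(\theta)$ on the support of $\psi$.*

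*Proof.* For $b\in(0,1)$ with $d\ge2b/(1+b)$, let
$$\psi_b(\varphi)=\frac1{2\pi}\Big(d-1+\frac{1-b^2}{|1-be^{i\varphi}|^2}\Big),\qquad\sigma_b=\frac{\sqrt b}{1-b}.$$
This function is nonnegative and has mass $d$. It is largest at $0$, where $\pi\psi_b(0)=d/2+b/(1-b)$. By Poisson's formula, its potential is $V_b(w)=\log(|1-bw|/(1-b))$ for $|w|\le1$. If $d\ge2r/(1+r)$, then $\psi=\psi_r$ proves the claim.

Otherwise put $b=d/(2-d)<r$, so that $d=2b/(1+b)$, and put $\lambda=\sigma_b/\sigma<1$. Let $\psi$ be the density of the image of $\psi_b(\varphi)\,d\varphi$ under the map given by $\sin(\theta/2)=\lambda\sin(\varphi/2)$. Here $\psi_b(\varphi)$ is proportional to $\cos^2(\varphi/2)/|1-be^{i\varphi}|^2$, so on its support
$$\psi(\theta)\propto\frac{\cos(\theta/2)\cos(\varphi/2)}{|1-be^{i\varphi}|^2}.$$
Thus $\psi$ is continuous and nonincreasing in $|\theta|$. Moreover, $\pi\psi(0)=\pi\psi_b(0)/\lambda=\sigma\sqrt{d(2-d)}$.

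For any even density of mass $d$, pairing $\varphi$ with $-\varphi$ gives
$$V(w)=\frac d2\log|w|+\frac12\int\log\Big|1-\frac{(2-w-1/w)/4}{\sin^2(\varphi/2)}\Big|\,\psi(\varphi)\,d\varphi .$$
We apply this to both $\psi$ and $\psi_b$. If $\sin(\theta/2)=\lambda\sin(\varphi/2)$, it gives
$$V(e^{i\theta})=V_b(e^{i\varphi})=\tfrac12\log\big(1+4\sigma_b^2\sin^2(\varphi/2)\big)=F(\theta).$$
For the remaining $\theta$, write $|\sin(\theta/2)|=\lambda\cosh(u/2)$ with $u>0$. Then
$$V(e^{i\theta})=V_b(-e^{-u})+\frac{du}2=\log\frac{1+be^{-u}}{1-b}+\frac{du}2>0,$$
while $F(\theta)=\frac12\log\frac{(1+be^u)(1+be^{-u})}{(1-b)^2}$. The difference $F-V$ vanishes at $u=0$, and its derivative in $u$ is
$$\frac12\Big(1-d-\frac{1-b^2}{1+b^2+2b\cosh u}\Big).$$
This is nonnegative because $1-d=(1-b)/(1+b)$. ∎

The potential $V$ is continuous on $\mathbb C$ because $\psi$ is bounded. The identity $|e^{\tau+ix}-1|^2=4e^\tau(\sinh^2(\tau/2)+\sin^2(x/2))$ gives
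$$V(e^{\tau+i\theta})=V(e^{i\theta})+\frac{d}{2}\tau+(K_\tau*\psi)(\theta),\qquad K_\tau(x)=\frac12\log\Big(1+\frac{\sinh^2(\tau/2)}{\sin^2(x/2)}\Big).\tag{1}$$
We have $K_\tau\ge0$, and $\int K_\tau=\pi|\tau|$ by Jensen's formula. Since $K_\tau=O(\tau^2)$ away from $x=0$, the kernel $K_\tau/(\pi|\tau|)$ is an approximate identity as $\tau\to0$.

**Proof of Lemma 1.** The estimator $\prod_i(\omega_0(Z_i)+e^{i\theta}\omega_1(Z_i))$ has mean $e^{i\theta|S|}$. Its modulus is $e^{nF(\theta)}$, because $\kappa(1+\kappa)=\sigma^2$. The functions $k\mapsto e^{i\theta k}$ span $\mathbb C^W$, so the cost is finite. It is a norm, since it is subadditive, homogeneous and at least $\max|u|$.

Take any linear functional $u\mapsto\sum_{k\in W}c_ku(k)$ of dual norm at most $1$, and put $f(w)=\sum_{k\in W}c_kw^k$. Then $|f(e^{i\theta})|\le e^{nF(\theta)}$. Consider
$$\log|f(w)|-an\log|w|-nV(w).$$
It is subharmonic away from $0$ and the support of $\psi$. It is bounded above near $0$ and $\infty$, because the exponents of $f$ lie in $[an,(a+d)n]$. On the support of $\psi$ it is at most $0$, by Claim A. Fact 2 makes it at most $0$ everywhere.

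Now apply (1), together with $a+d/2=\frac12$ and $K_\tau*\psi\le R|\tau|$:
$$|f(e^{\tau+i\theta})|\le\exp\big(n(\tau/2+F(\theta)+R|\tau|)\big).$$
By duality, the right side bounds the cost of $k\mapsto e^{(\tau+i\theta)k}$. Dividing by $e^{n\tau/2}$ proves the lemma. ∎

**Proof of Lemma 2.** By symmetry, take $k_1=0$. As $\tau\downarrow0$, equation (1) gives, uniformly in $\theta$,
$$V(e^{-\tau+i\theta})-a\tau=V(e^{i\theta})+\tau\big(\pi\psi(\theta)-\tfrac12+o(1)\big).$$
Near $\theta=0$ the bracket is positive, because $R>\frac12$. Elsewhere $V(e^{i\theta})$ is bounded away from $0$. We can therefore fix $\tau,c>0$ such that $V\ge a\tau+3c$ on the circle $|w|=e^{-\tau}$.

Let $k_-$ and $k_+$ be the endpoints of $W$, and let $D=k_+-k_-$. Let $\varphi_j$ be the $(j/D)$-quantile of the density $\psi/d$, and set
$$Q(w)=\exp\Big(-n\int\log|1-e^{i\varphi}|\,\psi(\varphi)\,d\varphi\Big)\prod_{j=1}^D(w-e^{i\varphi_j}).$$
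The counting measure of the $\varphi_j$, divided by $n$, converges weakly to $\psi$. Hence $\frac1n\log|Q|\to V$ uniformly on each circle $|w|=s$ with $s\ne1$.

This has two consequences. First, $|Q|\ge e^{n(a\tau+2c)}$ on $|w|=e^{-\tau}$ for large $n$. Second, $|Q(e^{i\theta})|\le|Q(se^{i\theta})|$ for every $s>1$, so letting $s\downarrow1$ gives $|Q(e^{i\theta})|\le e^{nF(\theta)+o(n)}$ uniformly.

Let $T$ be the Taylor polynomial of $1/Q$ at $0$ of degree $k_--1<an$. Cauchy's estimate on $|w|=e^{-\tau}$ bounds each coefficient of $T$ by $e^{-2cn}$. The product $q=QT$ is congruent to $1$ modulo $w^{k_-}$ and has degree below $k_+$. So for large $n$,
$$q(w)=1+\sum_{k\in W}q_kw^k,\qquad|q(e^{i\theta})|\le e^{nF(\theta)-cn},\qquad|q_k|\le e^{Cn}.$$

Given $|S|=k$, the generating function of $|Z|$ is $B^nw^k$, where $B=(1+rz)/(1+r)$ and $w=(r+z)/(1+rz)$. If $|z|=1$, then $w=e^{i\theta}$ for some $\theta$, and $|B|=e^{-F(\theta)}$. Thus the polynomial $B^nq(w)$ in $z$ is bounded by $e^{-cn}$ on the unit circle. So is each of its $n+1$ coefficients.

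Multiply its $j$th coefficient by $\bar g(j)-u(k_0)$, where $\bar g(j)$ is the average of $g$ over strings of weight $j$. Summing over $j$ yields
$$\Big|u(0)-u(k_0)+\sum_{k\in W}q_k\big(u(k)-u(k_0)\big)\Big|\le2(n+1)e^{-cn}.$$
The lemma follows after adjusting $c$ and $C$. ∎

## B Proof of Lemma 3

Let $M=\gamma^2N/(32L^2)$, and note that $\gamma\le L$. For $I\subseteq[N]$ and a multi-index $x$, let $D_x^I$ be the derivative $\partial^x\prod_{i\in I}(1+v_i\cdot z)$ at $z=0$. If $|I^c|\le M$, every coordinate of $\sum_{i\in I}v_i$ is at least $\gamma N-ML\ge\gamma N/2$.

We show by induction on $|x|$ that whenever $|x|+|I^c|\le M$,
$$D_x^I>0\qquad\text{and}\qquad D_x^I\ge\frac{\gamma N}4D^I_{x-e_l}\ \text{ for every }l\text{ with }x_l>0 .$$
For $x=0$ we have $D_0^I=1$. Now suppose $|x|+1+|I^c|\le M$. For $i\in I$, the product rule and the induction hypothesis give
$$|D_x^I-D_x^{I\setminus i}|=\Big|\sum_lx_lv_{il}D^{I\setminus i}_{x-e_l}\Big|\le\frac{4ML}{\gamma N}D_x^{I\setminus i}=\frac{\gamma}{8L}D_x^{I\setminus i}.$$
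It follows that $D_x^{I\setminus i}\le2D_x^I$, so the difference is at most $\frac{\gamma}{4L}D_x^I$. Hence, for every $l$,
$$D^I_{x+e_l}=\sum_{i\in I}v_{il}D_x^{I\setminus i}\ge\Big(\frac{\gamma N}2-NL\cdot\frac{\gamma}{4L}\Big)D_x^I=\frac{\gamma N}4D_x^I>0 .$$
This completes the induction. Taking $I=[N]$ proves the lemma. ∎

## C Proof of Theorem 1

### C.1 Above the Threshold

**Notation.** For $\beta\in(0,1)$, let $\tilde P_s=\beta P_s+(1-\beta)/h$. Give user $i$ the vector with entries
$$v_{i,(s,y)}=\omega_s(Z_i)\big(\beta\mathbf 1[Y_i=y]+(1-\beta)/h\big).$$
Its entries sum to $1$, and their absolute values sum to $L$. Given $S$, these vectors are independent, and $\mathbb E[v_{i,(s,y)}\mid S]=\mathbf 1[S_i=s]\tilde P_s(y)$.

A *table* is an array $x=(x_{s,y})$ of nonnegative integers, with one row for each $s$. Write $[z^x]$ for coefficient extraction. For a set $B$ of users, define a signed measure on tables with total $j$ by
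$$\nu_{B,j}(x)=\binom{|B|}j^{-1}[z^x]\prod_{i\in B}(1+v_i\cdot z).$$
This is the average of $[z^x]\prod_{i\in A}(v_i\cdot z)$ over the $j$-subsets $A$ of $B$. It therefore has total mass $1$ and satisfies $\|\nu_{B,j}\|_1\le L^j$. Its mean given $S$ is the distribution of the table of a uniform $j$-subset of $B$, with true attributes and with outcomes drawn from $\tilde P_0,\tilde P_1$.

Let $\mathcal X$ be the set of tables whose rows both sum to $m$, so that $|\mathcal X|\le(m+1)^{2h}$. Our target distribution on $\mathcal X$ is
$$\Pi=\mathrm{Mult}(m,\tilde P_0)\otimes\mathrm{Mult}(m,\tilde P_1).$$
Let $\mathsf K$ be the kernel that keeps $m$ random records from each row of a table, and discards the table if either row has fewer than $m$. It acts linearly on signed measures and does not increase $\|\cdot\|_1$.

Finally, let $\operatorname{def}(G)$ be the $\ell_1$ distance from a signed measure $G$ to the set of sub-probability measures on $\mathcal X$. This function is convex, 1-Lipschitz, and at most $\|G\|_1$.

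**Overview.** We construct a data-dependent signed measure $G=G_1+G_2$ such that
$$\mathbb E[G\mid S]=\Pi\ \text{ whenever }|S|\in W,\qquad\operatorname{def}(G)\le e^{-cn}\ \text{ on every input}.\tag{2}$$
We then turn $G$ into a reporting function.

Since $R(\varepsilon,d)<\frac12$, we can choose $d'\in(d,1)$ with $R'=R(\varepsilon,d')<\frac12$. Put $p=\frac12-R'$ and $\beta=\min\{\frac12,p/(16h\kappa)\}$. Choose $\xi\in(0,\frac12)$ with $d+\xi\le d'(1-\xi)$, and put $N=\lfloor\xi n\rfloor$ and $n'=n-N$. Three further small constants $\ell$, $t$ and $c_0$ will be chosen in that order, and $m=\lfloor c_0n\rfloor$. Write $\hat k_s(B)=\sum_{i\in B}\omega_s(Z_i)$.

**Step 1 (An unbiased cutoff).** We construct a real function $\chi$ of $n'$ lens outputs such that, for large $n$:

- (a) $\mathbb E[\chi\mid S]=1$ whenever the true count of these users lies in $W(n',d')$;
- (b) $-e^{-cn}\le\chi\le1+e^{-cn}$ everywhere;
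- (c) $|\chi|\le e^{-cn}$ whenever $\min_s\hat k_s\le3pn'/4$.

Let $X=\hat k_1-n'/2$, which is a sum of terms $\pm L/2$. If the true count is $k$, then $\mathbb E\,e^{\zeta X}=M(\zeta)^kM(-\zeta)^{n'-k}$, where
$$M(\zeta)=\cosh(L\zeta/2)+L^{-1}\sinh(L\zeta/2)=\exp\big(\zeta/2+O(|\zeta|^2)\big)$$
near $\zeta=0$. So for small complex $\zeta$, this mean equals $Ae^{\zeta'(k-n'/2)}$. Here $A=e^{O(n'|\zeta|^2)}$ and $\zeta'=\zeta+O(|\zeta|^2)$ do not depend on $k$. Lemma 1 gives
$$\big\|k\mapsto\mathbb E\,e^{\zeta X}\big\|_{n',d'}\le\exp\big(n'(R'|\operatorname{Re}\zeta|+C_1|\zeta|^2)\big).\tag{3}$$
After enlarging $C_1$, this holds for all $\zeta$, because $|e^{\zeta X}|\le e^{|\zeta|Ln'/2}$.

Let $\Gamma$ be a centered Gaussian with variance $4C_1n'$, and put $y=R'+p/8$. Laplace inversion along $\zeta=\tau+i\theta$ with $\tau>0$ gives
$$\Pr_\Gamma[X+\Gamma\ge yn']=\frac1{2\pi}\int_{\mathbb R}\frac{e^{\zeta(X-yn')+2C_1n'\zeta^2}}{\zeta}\,d\theta .$$
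By (3), the mean of this statistic, as a function of $k$, has cost at most
$$\frac{e^{-n'(\tau p/8-3C_1\tau^2)}}{2\pi\tau}\int_{\mathbb R} e^{-C_1n'\theta^2}d\theta .$$
This is exponentially small for $\tau=p/(48C_1)$. The same bound holds with $-X$ in place of $X$.

Let $\chi_0=\Pr_\Gamma[|X+\Gamma|<yn']$. We have shown that the mean of $1-\chi_0$ has an estimator $g$ that is unbiased on $W(n',d')$ and satisfies $|g|\le e^{-cn}$. Set $\chi=\chi_0+\operatorname{Re}g$. Properties (a) and (b) follow. In case (c) we have $|X|\ge(y+p/8)n'$, so $\chi_0$ is bounded by an exponentially small Gaussian tail.

**Step 2 (The main term).** Let $B$ be a uniform $N$-subset of the users. Define
$$H_j=\begin{cases}\mathbb E_B\big[\chi(Z_{B^c})\,\mathsf K\nu_{B,j}\big]&\text{if }j\le\ell n,\\ \mathsf K\nu_{[n],j}&\text{if }j>\ell n,\end{cases}\qquad G_1=\mathbb E_{J\sim\mathrm{Bin}(n,t)}[H_J].$$

*Its mean.* Let $|S|=k\in W$. The true count in $B^c$ is within $(dn+N)/2\le d'n'/2$ of $n'/2$, so (a) applies. Given $S$, the data in $B$ and $B^c$ are independent. The cutoff therefore leaves the mean unchanged. Also, a uniform $J$-subset includes each user independently with probability $t$. Hence
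$$\mathbb E[G_1\mid S]=\pi_k\Pi,\qquad\pi_k=\Pr[\mathrm{Bin}(k,t)\ge m]\cdot\Pr[\mathrm{Bin}(n-k,t)\ge m].\tag{4}$$

*Its defect.* Fix any input and any $j\le\ell n$. There are two cases.

Suppose first that $\min_s\hat k_s([n])\ge pn/2$. By Fact 1, all but an exponentially small fraction of the sets $B$ have $\min_s\hat k_s(B)\ge pN/4$. For these sets, every coordinate of $\sum_{i\in B}v_i$ is at least
$$(1-\beta)\frac{pN}{4h}-\beta\kappa N\ge\frac{pN}{16h}.$$
If $\ell$ is small enough, Lemma 3 shows that $\nu_{B,j}$ is a probability measure. By (b), the measure $\chi\,\mathsf K\nu_{B,j}$ then has defect at most $e^{-cn}$.

Suppose instead that $\min_s\hat k_s([n])<pn/2$. By Fact 1, property (c) applies to $B^c$ for all but an exponentially small fraction of the sets $B$. For these sets, the defect is at most $e^{-cn}L^j$.

In either case an exceptional set has defect at most $2L^j$. By convexity, $\operatorname{def}(H_j)\le e^{-c_1n}L^j$ for large $n$, where $c_1>0$ does not depend on $\ell$. Decrease $\ell$ so that $L^\ell\le e^{c_1/2}$, and put $t=\ell/(8L)$. Then
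$$\operatorname{def}(G_1)\le e^{-c_1n/2}+2^{-\ell n}\,\mathbb E(2L)^J\le e^{-c_1n/2}+2^{-\ell n}e^{\ell n/4},$$
which is exponentially small.

**Step 3 (Removing the remaining bias).** We need a small signed measure with mean $(1-\pi_k)\Pi$. Take $c_0\le\min\{a,\xi/2\}$ and put $n''=n-2m\ge n/2$. Then $k-m\in W(n'',d')$ for every $k\in W$. The order-statistic identity
$$\Pr[\mathrm{Bin}(k,t)\ge m]=m\binom km\int_0^ts^{m-1}(1-s)^{k-m}ds$$
gives $1-\pi_k=\binom km\binom{n-k}m\,u(k-m)$, where
$$u(k')=m^2\iint_{[0,1]^2\setminus[0,t]^2}(t_0t_1)^{m-1}(1-t_1)^{k'}(1-t_0)^{n''-k'}\,dt_0\,dt_1 .$$

Put $\tau_s=-\log(1-t_s)\ge t_s$. By Lemma 1, the function $k'\mapsto(1-t_1)^{k'}(1-t_0)^{n''-k'}$ has cost at most
$$\exp\big(-n''(\tau_0+\tau_1)/2+n''R'|\tau_0-\tau_1|\big)\le e^{-pn''(t_0+t_1)}.$$
On the domain of integration, $t_0+t_1>t$. Use this in half of the exponent, and integrate the other half over $[0,\infty)^2$. This gives
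$$\|u\|_{n'',d'}\le e^{-pn''t/2}(m!)^2\big(2/(pn'')\big)^{2m}.$$

Let $g$ be a real estimator of $u$ satisfying this bound. For $x\in\mathcal X$, define
$$G_2(x)=\sum_{|A|=2m}g(Z_{A^c})\,[z^x]\prod_{i\in A}(v_i\cdot z).$$
Given $S$, a summand has mean $0$ unless $A$ contains exactly $m$ users from each group. In that case its mean is $u(k-m)\Pi(x)$. There are $\binom km\binom{n-k}m$ such sets, so $\mathbb E[G_2\mid S]=(1-\pi_k)\Pi$. Moreover,
$$\|G_2\|_1\le\binom n{2m}L^{2m}\max|g|\le(4L/p)^{2m}e^{-ptn/4}\le e^{-ptn/8}$$
once $c_0$ is small enough. Together with Step 2, this proves (2).

**Step 4 (The report).** Let $\eta=e^{-cn}$ be the bound in (2). Add a symbol $\perp$, with $G(\perp)=1-G(\mathcal X)$ and $\Pi(\perp)=0$. On every input, the values of $G$ sum to $1$ and are each at least $-\eta$. The reporting function outputs $x\in\mathcal X\cup\{\perp\}$ with probability
$$\frac{G(x)+\eta}{1+\eta(|\mathcal X|+1)}.$$
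For every $k\in W$, the report therefore has distribution $(\Pi+\eta)/(1+\eta(|\mathcal X|+1))$. This does not depend on $k$, so the report is perfectly private.

This distribution is also exponentially close to $\Pi$. Under $\Pi$, the estimates $\hat P_s(y)=\big(x_{s,y}/m-(1-\beta)/h\big)/\beta$ all have error $O(m^{-1/2})=O(n^{-1/2})$ with probability at least $\frac9{10}$. This proves part 1. ∎

### C.2 Below the Threshold

Fix a set $E$ of reports. Give user $i$ an independent hidden bit $b_i\sim\mathrm{Bernoulli}(\mu_{S_i})$. Draw $Y_i$ from $P$ if $b_i=0$ and from $P'$ otherwise. Let $f_k(\mu_0,\mu_1)$ be the probability of $E$ given $|S|=k$. It is a polynomial of degree at most $n$, and we must bound $|f_k(1,1)-f_k(0,0)|$.

Fix $\mu\in[0,1]$ and put $D_s(k)=\partial_{\mu_s}f_k(\mu,\mu)$. By privacy and Fact 4, $|D_s(k)-D_s(k')|\le2n^2\delta$ for $k,k'\in W$.

Let $\Delta_i(z)\in[-1,1]$ be the change in the probability of $E$ when $b_i$ is switched from $0$ to $1$, given $Z=z$ and with the other bits i.i.d. $\mathrm{Bernoulli}(\mu)$. This function does not depend on $S$. Let $\bar\Delta_i(z_{-i})$ be its average when $z_i$ is a randomized response to $s$. Then
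$$D_s(k)=\mathbb E\Big[\sum_i\mathbf 1[S_i=s]\,\Delta_i(Z)\Bigm||S|=k\Big]=\mathbb E\Big[\sum_i\omega_s(Z_i)\,\bar\Delta_i(Z_{-i})\Bigm||S|=k\Big].$$
So $D_s$ is the mean of a function of $Z$ that is bounded by $nL$. Also, $D_1(0)=D_0(n)=0$. Lemma 2 now gives
$$|D_s(k)|\le nLe^{-cn}+2n^2e^{Cn}\delta\qquad\text{for }k\in W.$$
Integrating $D_0(k)+D_1(k)$ over $\mu\in[0,1]$ and adjusting the constants proves part 2. ∎

## D Proof of Theorem 2

**Notation.** Put $\lambda=1/L=\tanh(\varepsilon/2)$, which is $\Theta(\varepsilon)$ for $\varepsilon\le\varepsilon_1$. Constants in this appendix depend only on $a$, $h$ and $\varepsilon_1$.

### D.1 Upper Bound

We use the notation of Appendix C.1 with $\beta=\frac12$. Put $\gamma=a/(4h)$, $j=\lfloor c_0\lambda^2n\rfloor$ and $m=\lfloor aj/2\rfloor$, where $c_0\le\gamma^2/32$. We may assume that $\lambda^2n$ is large.

Let $T=\sum_iv_i$ and $\nu=\nu_{[n],j}$. Call an input *good* if every coordinate of $T$ is at least $\gamma n$. On a good input, $\nu$ is a probability measure by Lemma 3. The reporting function then samples a table from $\nu$ and applies $\mathsf K$. It outputs $\perp$ if the input is bad or the table is discarded.

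Fix $S$ with $|S|\in W$. On $\mathcal X$, the report has distribution
$$\mathbb E[\mathsf K\nu]-\mathbb E[\mathsf K\nu\cdot\mathbf 1_{\rm bad}].$$
By Fact 1, the first term is $\Pi$ times a factor between $1-2e^{-a^2j/2}$ and $1$. Each coordinate of $T$ has mean at least $2\gamma n$, so Fact 1 also gives $\Pr[\mathrm{bad}]\le2he^{-2\gamma^2\lambda^2n}$.

To control the second term, we bound $\mathbb E\|\nu\|_1^2$. Put $s=j/n$, so that $ns^2L^2\le j$. When every coordinate of $z$ has modulus $s$, the inequality $|1+u|\le e^{\operatorname{Re}u+|u|^2/2}$ gives
$$\Big|\prod_i(1+v_i\cdot z)\Big|\le e^{s\|T\|_1+j/2}.$$
There are at most $(2h)^j$ tables with total $j$, and $\binom nj\ge s^{-j}$. Cauchy's estimate therefore gives $\|\nu\|_1\le(2h)^je^{s\|T\|_1+j/2}$.

The norm $\|T\|_1$ is the largest of $4^h$ signed sums of the coordinates of $T$. Each is a sum of $n$ independent terms in $[-L,L]$ with means at most $1$. By Fact 1,
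$$\mathbb E\,e^{2s\|T\|_1}\le4^he^{2sn+2ns^2L^2}\le4^he^{4j}.$$
Hence $\mathbb E\|\nu\|_1^2\le4^h(2h)^{2j}e^{5j}$.

For small enough $c_0$, the Cauchy–Schwarz inequality now shows that the report is within $Ce^{-c\lambda^2n}$ of $\Pi$ in total variation. Since $m=\Theta(\lambda^2n)$, it is $\delta$-private and $\alpha$-accurate once $\lambda^2n\ge C(\alpha^{-2}+\log(1/\delta))$.

### D.2 Lower Bounds

Take $n=\max\{SC,n_1\}$ for a large constant $n_1$. Since $n\le n_1\cdot SC$, it suffices to bound $n$ from below. Fix a $\delta$-private, $\alpha$-accurate reporting function for this $n$. Restrict attention to two outcomes $\{0,1\}$, and write $\mu_s=P_s(1)$.

Draw the $S_i$ independently from $\mathrm{Bernoulli}(p)$. For $p$ in the interval $I=[\frac12-\frac d4,\frac12+\frac d4]$, the count lies in $W$ except with probability $2e^{-d^2n/8}$. Put $x=\mu_0+p(\mu_1-\mu_0)$ and $w=p(1-p)(\mu_1-\mu_0)$. A record $(Z,Y)$ has distribution
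$$\begin{aligned}\Pr[z,1]&=\tfrac12\big(x+\lambda(2z-1)\big[x(2p-1)+2w\big]\big),\\ \Pr[z,0]&=\tfrac12\big(1-x+\lambda(2z-1)\big[(1-x)(2p-1)-2w\big]\big).\end{aligned}\tag{5}$$

**The accuracy term.** At $p=\frac12$, the report distinguishes $(\mu_0,\mu_1)=(\frac12,\frac12)$ from $(\frac12-3\alpha,\frac12+3\alpha)$ with advantage at least $\frac14$. The probabilities in (5) are $\frac14$ in the first case and $\frac14(1\pm6\lambda\alpha)$ in the second. The KL divergence per record is thus at most $36\lambda^2\alpha^2$. Pinsker's inequality gives
$$\lambda^2n\ge c\,\alpha^{-2}.\tag{6}$$
This holds for every $\varepsilon$. With Theorem 1, it proves the claim for $\varepsilon>\varepsilon^*(a)$.

**The leakage term for small $\varepsilon$.** Let $G(x,p,w)$ be the probability that $\hat P_1(1)>\frac12$. By (5), it is a polynomial. Take real $x\in[\frac18,\frac78]$ and complex $p,w$ with $|p|,|w|\le4$. Since $\frac12(|1+u|+|1-u|)\le\sqrt{1+|u|^2}$, the moduli of the four values in (5) sum to at most $1+C\lambda^2$. Therefore
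$$|G(x,p,w)|\le\Lambda:=e^{C\lambda^2n}.$$
By Cauchy's estimate, $\partial_wG$ and $\partial_w^2G$ are $O(\Lambda)$ when $|w|\le1$.

Fix a smooth function $\phi$ supported on $[\frac14,\frac34]$ that rises from $0$ to $1$ on $[\frac14,\frac13]$, equals $1$ on $[\frac13,\frac23]$, and then falls to $0$. For $p\in[0,1]$ and $\Delta\in[0,\frac18]$, define
$$H(p,\Delta)=\int\phi(x-p\Delta)\,G\big(x,p,p(1-p)\Delta\big)\,dx .$$
This is the probability of our event at rates $(\mu,\mu+\Delta)$, integrated against $\phi(\mu)\,d\mu$. It satisfies $|\partial^2_\Delta H|\le C\Lambda$. Define two polynomials in $p$:
$$A(p)=-\int\phi'(x)\,G(x,p,0)\,dx,$$
$$D(p)=\partial_\Delta H(p,0)=pA(p)+p(1-p)\int\phi(x)\,\partial_wG(x,p,0)\,dx .$$
Both are $O(\Lambda)$ on $|p|\le4$. They satisfy $D(0)=0$ and $D(1)=A(1)$.

Let $\delta'=\delta+4e^{-d^2n/8}\le1$. For $p\in I$, privacy gives
$$|A(p)-A(\tfrac12)|\le2\delta',\qquad|H(p,\Delta)-H(\tfrac12,\Delta)|\le\delta'.$$
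A finite difference with $\Delta=\sqrt{\delta'}/8$ then gives $|D(p)-D(\frac12)|\le C\Lambda\sqrt{\delta'}$ on $I$. Fact 3 carries these bounds to $p=0$ and $p=1$, so
$$|A(\tfrac12)|\le|A(\tfrac12)-A(1)|+|D(1)-D(\tfrac12)|+|D(\tfrac12)-D(0)|\le C\Lambda(\delta')^{c}.$$

On the other hand, $A(\frac12)$ is the average probability of our event at common rates in $[\frac23,\frac34]$, minus its average at common rates in $[\frac14,\frac13]$. Accuracy forces $A(\frac12)\ge\frac14$. Hence
$$\delta+4e^{-d^2n/8}\ge c\,e^{-C\lambda^2n}.$$
Choose $\varepsilon_0>0$ so that $C\lambda^2\le d^2/16$ whenever $\varepsilon\le\varepsilon_0$. For such $\varepsilon$ and large $n_1$, we get $\delta\ge\frac c2e^{-C\lambda^2n}$. Together with (6), this gives $\log(1/\delta)=O(\lambda^2n)$.

**The leakage term for $\varepsilon_0<\varepsilon\le\varepsilon_1$.** Randomized response at $\varepsilon$ can be simulated from randomized response at $\varepsilon_1$. We may therefore apply part 2 of Theorem 1 with the constants for $\varepsilon_1$. Accuracy gives $\frac13\le e^{-cn}+e^{Cn}\delta$, so $\log(1/\delta)=O(n)=O(\lambda^2n)$.

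Combining the leakage bound with (6) completes the proof. ∎
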